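\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,algorithm,algorithmic,fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\remarks}{\noindent{\bf Remarks.}\ \ }
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\done}{\hfill$\Box$\bigskip}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\range}{range}

\begin{document}

\title{Block Extensions of Arbitrary Dictionaries\\ and Signal Space Recovery at Fixed Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Signal space methods need an approximate projection onto the signals that are $k$-sparse in a dictionary. When the $n$ atoms are arbitrary, they can cancel to any degree, and the known methods cost nearly as much as trying all $n^k$ supports. We show that for fixed $k$ this cancellation can be removed. For every $\gamma>0$ and every dictionary there are $n^{1+\gamma+o(1)}$ subspaces, or blocks, of dimension $n^{o(1)}$ such that each $k$-sparse signal is a sum of $k^2$ vectors from the blocks, with total norm at most a constant times its own. Nothing is assumed about coherence or conditioning. Once the blocks are known, a greedy method running in almost linear time recovers a signal $x$ from $n^{o(1)}$ Gaussian measurements with squared error $\varepsilon\norm{x}_2^2+n^{o(1)}\sigma^2$, for any fixed $\varepsilon>0$ and noise variance $\sigma^2$. Our proof does not find the blocks efficiently. For signals drawn from an arbitrary distribution, however, $n^{1+\gamma}$ training signals can replace them at any fixed accuracy. As a further consequence, a linear data structure over the reals with a constant number of probes needs space $N^{1-o(1)}$ to answer an explicit family of $N$ range sum queries.
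\end{abstract}

\section{Introduction}

We study the recovery of a signal $x\in\R^d$ from the measurements
\begin{equation}\label{eq:meas}
y=Mx+e,
\end{equation}
where $M\in\R^{m\times d}$ is known and $e$ is white Gaussian noise with variance $\sigma^2$. The signal is sparse in a dictionary $D\in\R^{d\times n}$, meaning that it belongs to
$$\Sigma_k=\{D\alpha:\norm{\alpha}_0\le k\}.$$
A Gaussian matrix with $O(k\log n)$ rows nearly preserves the distances in $\Sigma_k$ for every $D$; this is the $D$-RIP of \cite{CENR}. Exhaustive search over the supports then recovers $x$, even if $\alpha$ cannot be identified. The question is whether the search can be avoided.

{\bf Signal space methods.} Signal Space CoSaMP \cite{DNW} reduces recovery to approximate projection. Write $P_T$ for the orthogonal projection onto the span of the atoms indexed by $T$. Giryes and Needell \cite{GN1} ask for two procedures that, given $z$, select small supports $T_1$ and $T_2$ with
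\begin{equation}\label{eq:proj}
\norm{P_{T_1}z}_2^2\ge \tilde C\max_{\abs{T}\le k}\norm{P_Tz}_2^2,
\qquad
\norm{z-P_{T_2}z}_2^2\le C\min_{\abs{T}\le k}\norm{z-P_Tz}_2^2 .
\end{equation}
These are also called head and tail projections \cite{HIS}. In \cite{GN2} they prove that such a pair, with constants close to one, gives the near-oracle error $O(k\log(n)\sigma^2)$ under the $D$-RIP, and they extend the method to block sparsity. The projections are available when $D$ is incoherent or has the RIP. For a coherent dictionary, the experiments in \cite{GN2} use an extension rule that adds to each selected atom the blocks that are highly correlated with it.

{\bf Arbitrary dictionaries.} The obstacle in general is cancellation. If $k$ atoms are nearly dependent, their span may contain a unit vector that is almost orthogonal to every atom, and there are about $n^k$ supports on which this could happen. When $k$ is part of the input, even crude sparse approximation is hard under complexity assumptions \cite{FKT}; see also \cite{LMW}. Positive results are known for uniformly random supports \cite{CMS}.

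For fixed $k$ and arbitrary supports, little has been gained over exhaustive search. After preprocessing, the method of \cite{HIM} finds an approximately best support in time about $n^{k-1}$. The closest work to ours is that of Kelner, Koehler, Meka and Rohatgi \cite{KKMR}. They propose to replace $D$ by a set of vectors such that every $k$-sparse signal is noticeably correlated with one of them, and they raise the question of how small this set can be. For arbitrary $D$ they reach size about $n^{k-1/2}$. We show that the exponent need not grow with $k$.

\subsection{Block sparsity}

We extend the dictionary by blocks. A block is a subspace of $\R^d$, stored through an orthonormal basis. It need not be spanned by a few atoms of $D$. Throughout,
$$A_k=\sqrt k\,4^{k+2}.$$

\begin{defn}\label{def:ext}
A family $\cB$ of blocks, each of dimension at most $B$, is a \emph{block extension of order $k$} of $D$ if every $x\in\Sigma_k$ can be written as
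$$x=x_1+\dots+x_{k^2},\qquad \sum_i\norm{x_i}_2\le A_k\norm{x}_2,$$
where each $x_i$ lies in a block of $\cB$.
\end{defn}

Following \cite{GN2}, we say that $M$ has the \emph{block-RIP} of order $r$ with constant $\varepsilon$ if $\abs{\norm{Mv}_2^2-\norm{v}_2^2}\le\varepsilon\norm{v}_2^2$ whenever $v$ lies in a sum of $r$ blocks. A matrix with independent $N(0,1/m)$ entries has this property with high probability once $m\ge C_\varepsilon\, r(B+\log\abs{\cB})$ \cite{BD}. As the projection we use block orthogonal matching pursuit \cite{EKB}, recalled in Algorithm~\ref{alg}. For a subspace $W$ we write $P_W$ for its orthogonal projection.

\begin{algorithm}[ht]
\caption{Block orthogonal matching pursuit}\label{alg}
\begin{algorithmic}
\REQUIRE A family of blocks $\cB$, a vector $z$ and a number of steps $s$.
\STATE Set $S_0=\{0\}$.
\FOR{$i=1,\dots,s$}
\STATE Choose $W\in\cB$ that maximizes $\norm{P_W(z-P_{S_{i-1}}z)}_2$, and set $S_i=S_{i-1}+W$.
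\ENDFOR
\ENSURE The subspace $S=S_s$ and the vector $P_Sz$.
\end{algorithmic}
\end{algorithm}

\subsection{Our contribution}

Our main result is that every dictionary has a small block extension. From here on $C$ denotes an absolute constant, and subscripts indicate dependence on parameters.

\begin{thm}\label{thm:main}
Let $n\ge16$, $2\le k\le n$ and $0<\gamma<1$. Every $D\in\R^{d\times n}$ has a block extension of order $k$ with
\begin{equation}\label{eq:main}
\abs{\cB}\le Ck^3n^{1+\gamma}\log n,\qquad
B\le\exp\left((2^k/\gamma)^{Ck}(\log\log n)^{k-1}\right).
\end{equation}
\end{thm}

\remarks

\noindent{\bf 1.} For fixed $k$ and $\gamma$ we have $B=n^{o(1)}$. The bounds do not depend on $d$, on the conditioning of $D$ or on the size of the coefficients. A complex dictionary is covered by doubling $d$, $n$ and $k$.

\noindent{\bf 2.} The bases of the blocks form a set of $n^{1+\gamma+o(1)}$ unit vectors in which every $x\in\Sigma_k$ has a representation of $\ell_1$ norm at most $A_k\sqrt B\norm{x}_2$. In particular $x$ has correlation $n^{-o(1)}$ with one of them. At this level of correlation, the exponent $k-1/2$ of \cite{KKMR} drops to $1+\gamma$. The identity dictionary shows that it cannot drop below $1$.

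\noindent{\bf 3.} Unlike the construction in \cite{KKMR}, the theorem is an existence statement. The blocks depend only on $D$, $k$ and $\gamma$, but we give no efficient way of finding them.

\medskip
Given the blocks, one obtains a head projection and a recovery guarantee.

\begin{thm}\label{thm:rec}
Fix $k\ge2$ and $\gamma,\varepsilon\in(0,1)$. Let $\cB$ be as in Theorem~\ref{thm:main}, and let $s=\lceil A_k^2/\varepsilon^2\rceil$. Given $\cB$ and any $z\in\R^d$, Algorithm~\ref{alg} uses $d\,n^{1+\gamma+o(1)}$ arithmetic operations, and its output satisfies
\begin{equation}\label{eq:head}
\norm{P_Sz}_2\ge(1-\varepsilon)\max_{\abs T\le k}\norm{P_Tz}_2 .
\end{equation}
Suppose that $M$ has the block-RIP of order $s+k^2$ with constant $\varepsilon$, that $x\in\Sigma_k$, and that $z=M^*y$ with $y$ as in \eqref{eq:meas}. Then, with probability at least $1-1/n$, the estimate $\hat x=P_Sz$ satisfies
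\begin{equation}\label{eq:rec}
\norm{\hat x-x}_2^2\le10\varepsilon\norm{x}_2^2+C_{k,\varepsilon}(B+\log n)\sigma^2 .
\end{equation}
\end{thm}

\remarks

\noindent{\bf 1.} A Gaussian matrix with $n^{o(1)}$ rows meets the hypothesis. The noise term is within a factor $n^{o(1)}$ of the oracle error $k\sigma^2$.

\noindent{\bf 2.} Inequality \eqref{eq:head} is the first condition in \eqref{eq:proj}, with a sum of blocks in place of a support. We do not obtain the second condition, and this is why \eqref{eq:rec} contains the term $10\varepsilon\norm x_2^2$. The bound is therefore not a near-oracle bound at high signal-to-noise ratio.

\medskip
At fixed accuracy the extension can be replaced by sample signals. The dictionary does not even have to be known.

\begin{thm}\label{thm:train}
Fix $k\ge2$ and $\gamma,\eta\in(0,1)$, and let $n$ be large enough in terms of these. Let $D\in\R^{d\times n}$ be arbitrary. Draw $x$ and the $\lceil n^{1+\gamma}\rceil$ columns of a matrix $\Phi$ independently from any one distribution on the unit vectors of $\Sigma_k$. With probability at least $1-\eta$ there is a vector $\beta$ with
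$$\norm{x-\Phi\beta}_2\le\eta,\qquad \norm{\beta}_1\le L_0:=\exp\left(C_{k,\gamma,\eta}(\log\log n)^{k-1}\right).$$
\end{thm}

\remarks

\noindent{\bf 1.} An independent Gaussian $M$ with $n^{o(1)}$ rows preserves all inner products among $x$ and the columns of $\Phi$ up to $\eta^2/(L_0+1)^2$, with high probability. It then preserves $\norm{x-\Phi\beta}_2^2$ up to $\eta^2$ on the ball $\norm\beta_1\le L_0$. Least squares over this ball recovers $x$ from $Mx$ with squared error at most $3\eta^2$. The running time is polynomial, with an exponent that does not depend on $k$.

\noindent{\bf 2.} One can also find a single $\Phi$ that serves all of $\Sigma_k$ at fixed accuracy, in randomized time $d\,n^{k+O(1)}$. List an orthonormal basis for each support, sample from the listed vectors that are not yet approximated, and repeat $O(k\log n)$ times.

\medskip
Our last result bounds the number of nearly orthogonal sparse signals.

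\begin{cor}\label{cor:pack}
(a) With $\cB$ and $B$ as in Theorem~\ref{thm:main}, a set of unit vectors in $\Sigma_k$ whose pairwise inner products have modulus at most $1/(2A_k^2B)$ has at most $2A_k^2B\abs\cB$ elements.

(b) Fix $0<c<1$ and let $p$ be a large prime. Let $X\in\{0,1\}^{p^3\times p^2}$ be the incidence matrix between the graphs of the polynomials of degree at most two over $\mathbb F_p$ and the points of $\mathbb F_p^2$. If $X=YZ$ over $\R$, where $Y$ has at most $p^{3-c}$ columns, then some row of $Y$ has $\Omega(\sqrt{\log\log p})$ nonzero entries.
\end{cor}

A factorization $X=YZ$ is a linear data structure. It stores $Zu$ and answers each query $(Xu)_i$ by probing a few stored numbers. For an explicit zero-one matrix with $N$ rows and $d$ columns, the space lower bounds that we know of for $k$ probes have the form $d(N/d)^{O(1/k)}$; see \cite{Siegel,DGW,KPI}. Part (b) gives $N^{1-o(1)}$ for every fixed $k$. The argument uses orthogonality and does not apply to data structures over finite fields.

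\subsection{Organization}

Section~\ref{sec:not} collects notation and matrix facts. Section~\ref{sec:int} proves an inequality for the projection onto a sum of $k$ subspaces. In Section~\ref{sec:main} we state a localization result for such projections and deduce the results above from it. It is proved in Section~\ref{sec:proofs}, and Section~\ref{sec:conc} lists the questions that remain.

\section{Notation and Matrix Inequalities}\label{sec:not}

We write $[k]=\{1,\dots,k\}$. Logarithms are natural. For a matrix, $\norm{\cdot}$ is the spectral norm, $\norm\cdot_F$ the Frobenius norm, and $\norm\cdot_{(q)}$ the $\ell_q$ norm of the singular values. For a finite set $\Omega$, the product of two vectors in $\R^\Omega$ is taken entrywise, and $wV=\{wv:v\in V\}$. We use two classical inequalities.

\begin{prop}[Weyl; see \cite{Bhatia}]\label{prop:weyl}
If $\lambda_i$ are the eigenvalues of a square matrix $G$, with algebraic multiplicity, then $\sum_i\abs{\lambda_i}^q\le\norm G_{(q)}^q$ for $q\ge1$.
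\end{prop}

\begin{prop}[Araki--Lieb--Thirring \cite{Araki}]\label{prop:alt}
If $F$ and $G$ are symmetric, $p\ge2$ is even and $t\ge1$ is an integer, then $\norm{FG}_{(pt)}^{pt}\le\trace\left((F^pG^p)^t\right)$.
\end{prop}

The second inequality is usually stated for positive semidefinite matrices. The form above follows because $FG$ and $(F^2)^{1/2}(G^2)^{1/2}$ have the same singular values. We also need to know that coordinates of very small weight decouple.

\begin{lem}\label{lem:split}
Fix a subspace $V\subset\R^\Omega$ and a set $\Omega'\subset\Omega$. Let $w$ run through a sequence of positive vectors with $w(\omega)/w(\omega')\to0$ for all $\omega\notin\Omega'$ and $\omega'\in\Omega'$. Then
$$P_{wV}=P_{w1_{\Omega'}V}+Q_w+o(1),$$
where $Q_w$ is an orthogonal projection supported on $\Omega\setminus\Omega'$.
\end{lem}

{\em Proof:}
Let $V_0$ consist of the vectors of $V$ that vanish on $\Omega'$, and fix a complement $V_1$ of $V_0$ in $V$. Restriction to $\Omega'$ is injective on $V_1$. Hence $\norm{w1_{\Omega\setminus\Omega'}v_1}_2\le o(1)\norm{w1_{\Omega'}v_1}_2$ uniformly in $v_1\in V_1$. The map $wv_1+wv_0\mapsto w1_{\Omega'}v_1+wv_0$ is therefore a bijection of $wV$ onto $w1_{\Omega'}V\oplus wV_0$ that moves each vector by $o(1)$ times its norm. The projections onto the two spaces differ by $o(1)$, and we take $Q_w=P_{wV_0}$.
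\done

\section{The Projection onto a Sum of Subspaces}\label{sec:int}

Let $U_1,\dots,U_k$ be subspaces of a Euclidean space. For $J\subset[k]$ put $V_J=\sum_{j\in J}U_j$, with $V_\emptyset=\{0\}$, and define
\begin{equation}\label{eq:delta}
\Delta_J=\sum_{a\subset J}(-1)^{\abs{J\setminus a}}P_{V_a},\qquad\text{so that}\qquad P_{V_J}=\sum_{a\subset J}\Delta_a .
\end{equation}
Each $\Delta_J$ is symmetric, has norm at most $2^k$, and has range in $V_J$.

The next lemma bounds $\Delta_J$ by products of operators of lower order. It makes no assumption on the angles between the subspaces, which is the reason no condition number enters our results. The decomposition \eqref{eq:delta} and the squaring in the proof are modeled on the connected kernel equations of many-body scattering \cite{Faddeev,Weinberg}.

\begin{lem}\label{lem:int}
If $\abs J\ge2$ and $q\ge1$ is an integer, then
$$\trace\Delta_J^{2q}\le5^{kq}\max_{a,b}\norm{\Delta_a\Delta_b}_{(q)}^q,$$
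where $a$ and $b$ range over the nonempty proper subsets of $J$ with $a\cup b=J$.
\end{lem}

{\em Proof:}
Let $a\subsetneq J$ and $v\in V_a$. For $a\subset I\subset J$ put $g(I)=\sum_{b:\,a\cup b=I}\Delta_bv$. Then $\sum_{a\subset I'\subset I}g(I')=P_{V_I}v=v$ for each such $I$. By induction on $I$ we get $g(a)=v$ and $g(I)=0$ for $I\ne a$. The equation $g(J)=0$ reads
\begin{equation}\label{eq:rewrite}
\Delta_Jv=-\sum_{b\subsetneq J:\ a\cup b=J}\Delta_bv,\qquad v\in V_a .
\end{equation}

Let $\mathcal H$ be the orthogonal direct sum of the spaces $V_a$ over the nonempty $a\subsetneq J$. Define $\pi:\mathcal H\to V_J$ and $G:\mathcal H\to\mathcal H$ by
$$\pi v=\sum_av_a,\qquad (Gv)_b=-\Delta_b\sum_{a:\ a\cup b=J}v_a .$$
The map $\pi$ is onto because $\abs J\ge2$, and \eqref{eq:rewrite} says that $\Delta_J\pi=\pi G$. Thus $\ker\pi$ is invariant under $G$, and the restriction of $\Delta_J$ to $V_J$ is similar to the map that $G$ induces on $\mathcal H/\ker\pi$. The nonzero eigenvalues of $\Delta_J$, with their multiplicities, are therefore among those of $G$. Proposition~\ref{prop:weyl}, applied to $G^2$, gives $\trace\Delta_J^{2q}\le\norm{G^2}_{(q)}^q$. Finally,
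$$(G^2v)_b=\sum_{a:\ a\cup b=J}\Delta_b\Delta_a\sum_{a':\ a'\cup a=J}v_{a'} .$$
There are at most $3^k$ pairs $(a,b)$, and each inner sum is an operator on $\mathcal H$ of norm at most $2^{k/2}$. The triangle inequality and $3\sqrt2<5$ complete the proof.
\done

\section{Main Results}\label{sec:main}

\subsection{Localization of the Projection}

Let $(x_\omega)_{\omega\in\Omega}$ be a family of $N\le n^k$ unit vectors in $\Sigma_k$, possibly with repetitions. Write
\begin{equation}\label{eq:rep}
x_\omega=\sum_{j=1}^k\alpha_j(\omega)\,D_{i_j(\omega)},
\end{equation}
where $D_i$ is the $i$-th atom. We regard each coordinate of $x_\omega$ as a function of $\omega$ and work in $\R^\Omega$. For $w\in\R^\Omega$ let $X_w$ be the $N\times d$ matrix with rows $w(\omega)x_\omega$.

A \emph{system of partitions} assigns to each nonempty $J\subset[k]$ a partition $\cP_J$ of $\Omega$, so that $\cP_a$ refines $\cP_J$ whenever $a\subset J$, and $i_j$ is constant on the cells of $\cP_j:=\cP_{\{j\}}$. A matrix is \emph{$J$-local} if it is block diagonal with respect to $\cP_J$.

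\begin{prop}\label{prop:loc}
Let $n\ge16$, $2\le k\le n$ and $\gamma,\eta\in(0,1)$, and put
$$L=\exp\left((2^k/(\gamma\eta))^{Ck}(\log\log n)^{k-1}\right).$$
Call a cell \emph{large} if it has at least $\eta N/(4kn^{1+\gamma})$ elements. There are a system of partitions, weights $w\in[0,1]^\Omega$, a subspace $V\subset\R^\Omega$ containing the columns of $X_w$, and symmetric matrices $K_J$ with range in $V$, such that:
\begin{enumerate}
\item[(a)] All but $\eta N$ points are \emph{regular}: they have weight $1$ and lie in a large cell of each of $\cP_1,\dots,\cP_k$.
\item[(b)] $K_J$ is $J$-local and $\norm{K_J}\le2^k$. Its block on a cell $c\in\cP_J$ has rank at most $L$ and entries of modulus at most $L/\abs c$.
\item[(c)] The sum $K=\sum_JK_J$ satisfies $\norm{P_V-K}\le\eta$.
\end{enumerate}
\end{prop}

When the signals are differences of two atoms, $\Omega$ is the edge set of a graph. Related facts are known in that case, namely the existence of sparse spanners \cite{HISp} and the localization of electrical flows \cite{SRS}. We prove the proposition in Section~\ref{sec:proofs} and first draw its consequences.

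\subsection{The Block Extension}

{\em Proof of Theorem~\ref{thm:main}:}
For each support of size $k$ choose an orthonormal basis of its span. Let $\Omega$ index all these vectors, so that $N\le k\binom nk\le n^k$. Apply Proposition~\ref{prop:loc} with $\eta=1/4$.

By (c), $K$ is invertible on $V$ and its inverse has norm at most $4/3$. Hence $X_w=K\tilde X$ for a matrix with $\Vert\tilde X\Vert_F\le\frac43\sqrt N$. Let $y_J(\omega)$ denote the rows of $K_J\tilde X$. Then
$$w(\omega)x_\omega=\sum_Jy_J(\omega),\qquad \frac1N\sum_\omega\sum_J\norm{y_J(\omega)}_2\le\frac43\,4^k .$$
By (a) and Markov's inequality, at least half of the points are regular and satisfy $\sum_J\norm{y_J(\omega)}_2\le4^{k+2}$.

By (b), the vectors $y_J(\omega)$ span a space of dimension at most $L$ as $\omega$ runs over one cell of $\cP_J$. For each $j$ and each large cell $c\in\cP_j$, create the block
$$\operatorname{span}\{y_J(\omega):\ \omega\in c,\ \min J=j\}.$$
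Its dimension is at most $2^kL$, because $c$ lies in a single cell of $\cP_J$ whenever $j\in J$. This creates at most $16k^2n^{1+\gamma}$ blocks. For at least half of the points, $x_\omega$ is a sum of $k$ vectors from these blocks, with total norm at most $4^{k+2}$.

Remove those points and repeat with the rest. After $O(k\log n)$ rounds every basis vector has such a representation, and the blocks satisfy \eqref{eq:main}. A signal $x\in\Sigma_k$ is a combination of at most $k$ basis vectors, with coefficients of $\ell_1$ norm at most $\sqrt k\norm x_2$. This gives the representation in Definition~\ref{def:ext}.
\done

We will use Definition~\ref{def:ext} in its dual form. For $x\in\Sigma_k$ and any $z$,
\begin{equation}\label{eq:dual}
\langle x,z\rangle=\sum_i\langle x_i,z\rangle\le A_k\norm x_2\max_{W\in\cB}\norm{P_Wz}_2 .
\end{equation}

{\em Proof of Corollary~\ref{cor:pack}:}
(a) By \eqref{eq:dual} with $z=x$, each vector $x$ of the set has $\norm{P_Wx}_2\ge1/A_k$ for some block $W$. Suppose that $r$ of them share the same $W$. Their Gram matrix has norm at most $1+r/(2A_k^2B)$, so
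$$\frac r{A_k^2}\le\sum_x\norm{P_Wx}_2^2\le B\left(1+\frac r{2A_k^2B}\right).$$
Thus $r\le2A_k^2B$.

(b) Suppose that each row of $Y$ has at most $k=\lfloor c'\sqrt{\log\log p}\rfloor$ nonzero entries. Take the rows of $Z$ as atoms, padded to $n=\lceil p^{3-c}\rceil$. The normalized rows of $X$ are $p^3$ unit vectors in $\Sigma_k$ with pairwise inner products in $[0,2/p]$. Take $\gamma=c/6$. If $c'$ is a small enough absolute constant, then $A_k$ and $B$ are $p^{o(1)}$. Part (a) gives $p^3\le n^{1+\gamma+o(1)}\le p^{3-c/2+o(1)}$, which is false for large $p$.
\done

\subsection{Projection and Recovery Guarantees}

The first part of the next proof is the standard analysis of a greedy method on a convex hull \cite{DT}. The bound on the noise follows \cite{GN2}.

\medskip
{\em Proof of Theorem~\ref{thm:rec}:}
Each step scans $\abs\cB$ blocks of dimension at most $B$, which gives the operation count. Let $h=\max_{\abs T\le k}\norm{P_Tz}_2$, and choose a unit vector $v\in\Sigma_k$ with $\langle v,z\rangle=h$. Suppose that \eqref{eq:head} fails. Then each residual $r_i=z-P_{S_i}z$ has $\langle v,r_i\rangle\ge h-\norm{P_{S_i}z}_2>\varepsilon h$. By \eqref{eq:dual},
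$$\norm{P_{S_{i+1}}z}_2^2-\norm{P_{S_i}z}_2^2=\norm{P_{S_{i+1}}r_i}_2^2\ge\max_{W\in\cB}\norm{P_Wr_i}_2^2>\frac{\varepsilon^2h^2}{A_k^2}.$$
Summing over the $s$ steps gives $\norm{P_Sz}_2>h$, a contradiction.

For the second claim put $r=s+k^2$, and let $\nu$ be the maximum of $\norm{P_FM^*e}_2$ over all sums $F$ of $r$ blocks. Each such $F$ has dimension at most $rB$ and satisfies $\norm{MP_F}\le\sqrt2$. By Gaussian concentration and a union bound, with probability at least $1-1/n$,
$$\nu\le\sqrt2\,\sigma\left(\sqrt{rB}+\sqrt{2r\log\abs\cB+2\log n}\right).$$
Choose such an $F$ that contains both $S$ and $x$, and set $\tau=\norm{P_F(z-x)}_2$. The block-RIP gives $\norm{P_F(M^*M-I)P_F}\le\varepsilon$, so $\tau\le\varepsilon\norm x_2+\nu$. Also $h\ge\norm x_2-\tau$, and hence \eqref{eq:head} yields
$$\norm{P_Sx}_2\ge\norm{P_Sz}_2-\tau\ge(1-\varepsilon)\norm x_2-2\tau .$$
It follows that
$$\norm{\hat x-x}_2^2=\norm x_2^2-\norm{P_Sx}_2^2+\norm{P_S(z-x)}_2^2
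\le2\varepsilon\norm x_2^2+4\tau\norm x_2+\tau^2\le10\varepsilon\norm x_2^2+\frac{4\nu^2}{\varepsilon},$$
which proves \eqref{eq:rec}.
\done

{\em Proof of Theorem~\ref{thm:train}:}
Let $\Omega$ index $x$ and the columns of $\Phi$, so that $N=\lceil n^{1+\gamma}\rceil+1\le n^k$. These vectors are exchangeable. It is therefore enough to show that, for every outcome, all but $\eta N$ of them have the stated approximation by the others.

Apply Proposition~\ref{prop:loc} with $\gamma/2$ and $\eta^2/4$ in place of $\gamma$ and $\eta$. By (c) we have $\norm{X_w-KX_w}_F\le\eta^2\sqrt N/4$, so at most $\eta^2N/4$ rows of this matrix have norm above $\eta/2$. Every other regular point satisfies
$$\Big\Vert x_\omega-\sum_{\omega'}K_{\omega\omega'}w(\omega')x_{\omega'}\Big\Vert_2\le\frac\eta2 .$$
By (b), $\sum_{\omega'}\abs{K_{\omega\omega'}}\le2^kL$. All cells that contain a regular point have at least $\eta^2n^{\gamma/2}/(16k)$ elements, while $L=n^{o(1)}$. Hence $\abs{K_{\omega\omega}}\le\eta/2$ for large $n$, and we may drop the term $\omega'=\omega$. At most $\eta^2N/2$ points have been excluded.
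\done

\section{Proofs}\label{sec:proofs}

It remains to prove Proposition~\ref{prop:loc}. We first choose partitions whose averaging operators mix rapidly. We then show, by Lemma~\ref{lem:int}, that $\Delta_J$ has few large eigenvalues on each cell, provided the operators of lower order are spread evenly over their own cells. Last, we choose the weights so that this holds at all orders at once. Set
$$\theta=\frac{\gamma\eta}{k2^{k+5}},\qquad t=2\left\lceil\theta^{-1}\log(k\log n)\right\rceil,\qquad C_0=8\left(32/\theta^2\right)^{2/\theta}.$$

\subsection{Choice of the Partitions}

Let $E_J$ be the matrix that averages over the cells of $\cP_J$. The next lemma is in the spirit of the decomposition of graphs into pieces with few large eigenvalues \cite{ABS}. It uses the link between entropy and hypercontractivity, which goes back to \cite{AG}.

\begin{lem}\label{lem:part}
There is a system of partitions such that:
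\begin{enumerate}
\item[(i)] All but $\eta N/2$ points lie in a large cell of each of $\cP_1,\dots,\cP_k$.
\item[(ii)] If $a,b$ are nonempty proper subsets of $J$ with $a\cup b=J$, then the block of $(E_aE_b)^t$ on any cell of $\cP_J$ has trace at most $C_0$.
\end{enumerate}
\end{lem}

{\em Proof:}
Let $H$ denote entropy under the uniform measure on $\Omega$. Among the finitely many systems, choose one that minimizes
\begin{equation}\label{eq:pot}
\sum_{j=1}^kH(\cP_j)-4k\theta\sum_{\abs J\ge2}H(\cP_J).
\end{equation}

\emph{Size of the cells.} One competitor takes $\cP_j$ to be the level sets of $i_j$ and all other partitions to be trivial. Put $h=\max_jH(\cP_j)$. Since $H(\cP_J)\le h$, comparison gives
$$\sum_j\left(H(\cP_j)-H(i_j)\right)\le4k\theta2^kh=\frac{\gamma\eta}8h .$$
The terms on the left are nonnegative and $H(i_j)\le\log n$, so $h\le2\log n$. The left side is the mean of $\sum_j\log\rho_j(\omega)$, where $\rho_j(\omega)\ge1$ is the size of the level set of $i_j$ through $\omega$ divided by the size of the cell of $\cP_j$ through $\omega$. By Markov's inequality, all but $\eta N/4$ points have $\rho_j(\omega)\le n^\gamma$ for every $j$. At most $\eta N/4$ points lie in a level set of some $i_j$ with fewer than $\eta N/(4kn)$ elements. This proves (i).

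\emph{Intersections of small sets.} Fix $a,b,J$ as in (ii) and a cell $c\in\cP_J$. For the rest of this proof, probabilities, entropies and $L^p$ norms refer to the uniform measure on $c$. Let $F\subset c$ be a union of cells of $\cP_a$, and $G\subset c$ a union of cells of $\cP_b$. Put $Y=F\cap G$ and $u=\PP(Y)$, and suppose that $u>0$.

For every nonempty $I\subset J$, split the cells of $\cP_I$ along $Y$. The result is again a system of partitions, and none of the entropies in \eqref{eq:pot} decreases. Minimality therefore gives
$$4k\theta\,H(1_Y)\le\sum_{j\in J}H(1_Y\mid\cP_j).$$
For $j\in a$, the set $F$ is a union of cells of $\cP_j$, so
$$H(1_Y\mid\cP_j)\le H(1_Y\mid1_F)\le u\left(1+\log\frac{\PP(F)}u\right).$$
The same holds with $G$ for $j\in b$. Since $H(1_Y)\ge u\log(1/u)$, we obtain $u^{2-4\theta}\le8\,\PP(F)\PP(G)$. Consequently
\begin{equation}\label{eq:sse}
\PP(F\cap G)\le8\left(\PP(F)\PP(G)\right)^{1/2+\theta}.
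\end{equation}

\emph{The trace.} Let $r=2/(1+\theta)$, and let $r'=2/(1-\theta)$ be the dual exponent. If $f\ge0$ and $\norm f_{L^r}=1$, then $\PP(f>s)\le\min(1,s^{-r})$, which gives $\int_0^\infty\PP(f>s)^{1/2+\theta}ds\le2/\theta$. Apply \eqref{eq:sse} to the level sets of $E_a\abs f$ and $E_b\abs g$ and integrate. For all $f$ and $g$ this gives
$$\abs{\E[(E_af)(E_bg)]}\le C_\theta\norm f_{L^r}\norm g_{L^r},\qquad C_\theta=32/\theta^2 .$$
So $Q=E_aE_b$ has norm at most $C_\theta$ from $L^r$ to $L^{r'}$. As $Q$ is a stochastic matrix, $\abs{Qf}^\lambda\le Q\abs f^\lambda$ for $\lambda\ge1$. Its norm from $L^{\lambda r}$ to $L^{\lambda r'}$ is thus at most $C_\theta^{1/\lambda}$.

Use this $t/2$ times, with $\lambda=1,\chi,\chi^2,\dots$ and $\chi=r'/r$. Since $\sum_{i\ge0}\chi^{-i}\le1/\theta$, the norm of $Q^{t/2}$ from $L^r$ to $L^p$ is at most $C_\theta^{1/\theta}$, where $p=r\chi^{t/2}\ge k\log n\ge\log\abs c$. For such $p$ we have $\norm\cdot_{L^\infty}\le\sqrt8\norm\cdot_{L^p}$. As $r\le2$, the norm of $Q^{t/2}$ from $L^2$ to $L^\infty$ is at most $\sqrt{C_0}$. On a probability space this norm dominates the Hilbert--Schmidt norm. Hence $\trace Q^t\le\Vert Q^{t/2}\Vert_F^2\le C_0$.
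\done

\subsection{A Trace Bound}

Fix the partitions of Lemma~\ref{lem:part}. For $w\in[0,1]^\Omega$ let
$$U_j(w)=\{w\alpha_jf:\ f\text{ is constant on the cells of }\cP_j\},$$
and define $V_J(w)$ and $\Delta_J(w)$ as in Section~\ref{sec:int}. Note that $V_J(w)=wV_J(1)$. By \eqref{eq:rep}, the columns of $X_w$ lie in $V_{[k]}(w)$.

For $j\in J$, the space $U_j(w)$ is the orthogonal sum of its restrictions to the cells of $\cP_J$. Thus $\Delta_a(w)$ is $J$-local for every $a\subset J$, and Lemma~\ref{lem:int} applies on each cell of $\cP_J$ separately.

Put $\bar\Delta_J=2^{-k}\Delta_J(w)$, which is a contraction, and set $p_\ell=2(2t)^{\ell-1}$ and $\kappa_\ell=(4t)^{\ell-1}$. If $c_J(\omega)$ is the cell of $\cP_J$ that contains $\omega$, define
$$\lambda_J(\omega)=\abs{c_J(\omega)}\,\big(\bar\Delta_J^{\,p_{\abs J}}\big)_{\omega\omega},\qquad
\Lambda_w(\omega)=\max_{J\ne\emptyset}\lambda_J(\omega)^{1/\kappa_{\abs J}} .$$
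The mean of $\lambda_J$ over a cell of $\cP_J$ equals the trace of $\bar\Delta_J^{\,p_{\abs J}}$ on that cell. Also $0\le\Lambda_w\le N$. From now on $\E$ and $\PP$ refer to the uniform measure on $\Omega$, and $C_1=10^kC_0$.

\begin{lem}\label{lem:trace}
If $s\ge1$ and $\Lambda_w\le s$ everywhere, then $\E\Lambda_w\le C_1\sqrt s$.
\end{lem}

{\em Proof:}
If $J=\{j\}$, then $\Delta_J(w)$ is a projection of rank at most one on each cell of $\cP_j$, so $\E\lambda_J\le1$.

Now let $\abs J=\ell+1\ge2$, $p=p_\ell$ and $q=pt$, so that $p_{\ell+1}=2q$. For a nonempty $a\subsetneq J$, the matrix $\bar\Delta_a^{\,p}$ is $a$-local and satisfies $0\preceq\bar\Delta_a^{\,p}\preceq\bar\Delta_a^{\,p_{\abs a}}$. Its diagonal entries on a cell $c'\in\cP_a$ are therefore at most $s^{\kappa_\ell}/\abs{c'}$. By positivity, the same bound holds for all entries of that block. In other words,
$$\abs{(\bar\Delta_a^{\,p})_{\omega\omega'}}\le s^{\kappa_\ell}(E_a)_{\omega\omega'}\qquad\text{for all }\omega,\omega' .$$
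Restrict all matrices to a cell of $\cP_J$. If $a,b\subsetneq J$ and $a\cup b=J$, then Proposition~\ref{prop:alt} and Lemma~\ref{lem:part} give
$$\norm{\bar\Delta_a\bar\Delta_b}_{(q)}^q\le\trace\left((\bar\Delta_a^{\,p}\bar\Delta_b^{\,p})^t\right)\le s^{2t\kappa_\ell}\trace\left((E_aE_b)^t\right)\le C_0\,s^{\kappa_{\ell+1}/2}.$$
By Lemma~\ref{lem:int}, the trace of $\bar\Delta_J^{\,2q}$ on the cell is at most $5^{kq}C_0s^{\kappa_{\ell+1}/2}$. The same bound then holds for $\E\lambda_J$. Since $q\le\kappa_{\ell+1}$, Jensen's inequality gives $\E\big[\lambda_J^{1/\kappa_{\ell+1}}\big]\le5^kC_0\sqrt s$. Summing over the sets $J$ proves the lemma.
\done

\subsection{Choice of the Weights}

Lemma~\ref{lem:trace} bounds the mean of $\Lambda_w$ in terms of its maximum. We control the maximum by lowering the weights of the points where $\Lambda_w$ is large. For the leverage scores of a single subspace, such a reweighting is known \cite{CLM}. Here $\Lambda_w$ is not monotone in the weights, so we use a fixed point. Let $s_0=(14C_1/\eta)^2$.

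\begin{lem}\label{lem:weights}
There is $w\in[0,1]^\Omega$ such that $\Lambda_w\le2s_0$ everywhere and $w=1$ at all but $\eta N/2$ points.
\end{lem}

{\em Proof:}
On positive weights the spaces $wV_J(1)$ have constant dimension, so $\Lambda_w$ is continuous in $w$ there. For $R\ge1$, the map $u\mapsto R(\Lambda_{\exp(-u)}-s_0)_+$ is thus a continuous map of the cube $[0,RN]^\Omega$ into itself. By Brouwer's theorem there are positive weights $w_R$ with
\begin{equation}\label{eq:fix}
w_R=\exp\left(-R(\Lambda_{w_R}-s_0)_+\right).
\end{equation}
Let $R\to\infty$ along a sequence on which $\Lambda_{w_R}$ converges to a function $\Lambda$.

Fix $s\ge s_0$ and let $\Omega_s=\{\Lambda\le s\}$. By \eqref{eq:fix}, $w_R(\omega)/w_R(\omega')\to0$ whenever $\omega\notin\Omega_s$ and $\omega'\in\Omega_s$. Apply Lemma~\ref{lem:split} to each $V_J(1)$. Up to an error $o(1)$, the matrix $\Delta_J(w_R)$ is the direct sum of $\Delta_J(w_R1_{\Omega_s})$ and a bounded matrix supported outside $\Omega_s$. The same is then true of its powers, and therefore
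\begin{equation}\label{eq:lim}
\Lambda_{w_R1_{\Omega_s}}\longrightarrow\Lambda1_{\Omega_s}.
\end{equation}
Lemma~\ref{lem:trace} applies to the weights $w_R1_{\Omega_s}$, with $s+o(1)$ in place of $s$. In the limit it gives $\E[\Lambda1_{\Omega_s}]\le C_1\sqrt s$, and so $\PP(s/2<\Lambda\le s)\le2C_1/\sqrt s$. Summing over $s=s_0,2s_0,4s_0,\dots$, we find
$$\PP(\Lambda>s_0/2)\le\frac{7C_1}{\sqrt{s_0}}=\frac\eta2 .$$
Take $w=w_R1_{\Omega_{s_0}}$ with $R$ large. By \eqref{eq:lim}, $\Lambda_w\le2s_0$. By \eqref{eq:fix}, $w=1$ wherever $\Lambda\le s_0/2$.
\done

\subsection{Proof of Proposition~\ref{prop:loc}}

Take the partitions of Lemma~\ref{lem:part}, the weights of Lemma~\ref{lem:weights}, and $V=V_{[k]}(w)$. These two lemmas give (a).

Let $K_J$ be the part of $\Delta_J(w)$ that corresponds to the eigenvalues of modulus greater than $\eta2^{-k}$. It is symmetric and $J$-local, has norm at most $2^k$, and has range in $V$. Since $P_V=\sum_J\Delta_J(w)$ by \eqref{eq:delta}, we obtain (c).

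Let $\Pi_J$ be the projection onto the range of $K_J$. The retained eigenvalues of $\bar\Delta_J$ have modulus greater than $\eta4^{-k}$, so $\Pi_J\preceq(4^k/\eta)^{p_k}\bar\Delta_J^{\,p_{\abs J}}$. As $\Lambda_w\le2s_0$, the diagonal entries of $\Pi_J$ on a cell $c\in\cP_J$ are at most $L'/\abs c$, where
$$L'=(4^k/\eta)^{p_k}(2s_0)^{\kappa_k}.$$
Summing them shows that $K_J$ has rank at most $L'$ on $c$. The identity $K_J=\Pi_JK_J\Pi_J$ shows that its entries on $c$ have modulus at most $2^kL'/\abs c$.

Finally, $\log s_0=O(\theta^{-2})$ and $t=O(\theta^{-2}\log\log n)$, so $\log(2^kL')\le(C\theta^{-2})^k(\log\log n)^{k-1}$.Since $\theta^{-1}=k2^{k+5}/(\gamma\eta)$, this gives $2^kL'\le L$ for a suitable absolute constant, and (b) follows.
\done

\section{Conclusion}\label{sec:conc}

At fixed sparsity, all the signals that an arbitrary dictionary can produce through cancellation are represented stably by an almost linear number of small blocks. Given these blocks, block matching pursuit is a head projection with constant arbitrarily close to one, and it recovers signals to any fixed relative accuracy from $n^{o(1)}$ measurements, up to a noise term $n^{o(1)}\sigma^2$.

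Three questions remain. The first is whether a tail projection can be obtained at a similar cost, which would be a route to removing the term $10\varepsilon\norm x_2^2$ from \eqref{eq:rec}. The second is whether an extension valid for all supports can be computed from $D$ in time $f(k)(dn)^{O(1)}$. The third concerns the range of $k$. Our blocks have dimension $n^{o(1)}$ for $k$ up to a small multiple of $\sqrt{\log\log n}$, and we do not know how far this can be increased.

\begin{thebibliography}{99}\small

\bibitem{AG} R. Ahlswede and P. G\'acs, Spreading of sets in product spaces and hypercontraction of the Markov operator, Ann. Probab. 4 (1976).

\bibitem{Araki} H. Araki, On an inequality of Lieb and Thirring, Lett. Math. Phys. 19 (1990).

\bibitem{ABS} S. Arora, B. Barak and D. Steurer, Subexponential algorithms for unique games and related problems, J. ACM 62 (2015).

\bibitem{Bhatia} R. Bhatia, Matrix Analysis, Springer, 1997.

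\bibitem{BD} T. Blumensath and M. Davies, Sampling theorems for signals from the union of finite-dimensional linear subspaces, IEEE Trans. Inform. Theory 55 (2009).

\bibitem{CENR} E. Cand\`es, Y. Eldar, D. Needell and P. Randall, Compressed sensing with coherent and redundant dictionaries, Appl. Comput. Harmon. Anal. 31 (2011).

\bibitem{CMS} G. Chandrasekaran, R. Meka and K. Stavropoulos, Sparse linear regression is easy on random supports, preprint, 2025.

\bibitem{CLM} M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford, Uniform sampling for matrix approximation, ITCS, 2015.

\bibitem{DNW} M. Davenport, D. Needell and M. Wakin, Signal space CoSaMP for sparse recovery with redundant dictionaries, IEEE Trans. Inform. Theory 59 (2013).

\bibitem{DT} R. DeVore and V. Temlyakov, Some remarks on greedy algorithms, Adv. Comput. Math. 5 (1996).

\bibitem{DGW} Z. Dvir, A. Golovnev and O. Weinstein, Static data structure lower bounds imply rigidity, STOC, 2019.

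\bibitem{EKB} Y. Eldar, P. Kuppinger and H. B\"olcskei, Block-sparse signals: uncertainty relations and efficient recovery, IEEE Trans. Signal Process. 58 (2010).

\bibitem{Faddeev} L. Faddeev, Scattering theory for a three-particle system, Soviet Phys. JETP 12 (1961).

\bibitem{FKT} D. Foster, H. Karloff and J. Thaler, Variable selection is hard, COLT, 2015.

\bibitem{GN1} R. Giryes and D. Needell, Greedy signal space methods for incoherence and beyond, Appl. Comput. Harmon. Anal. 39 (2015).

\bibitem{GN2} R. Giryes and D. Needell, Near oracle performance and block analysis of signal space greedy methods, arXiv:1402.2601.

\bibitem{HIM} S. Har-Peled, P. Indyk and S. Mahabadi, Approximate sparse linear regression, ICALP, 2018.

\bibitem{HISp} S. Har-Peled, P. Indyk and A. Sidiropoulos, Euclidean spanners in high dimensions, SODA, 2013.

\bibitem{HIS} C. Hegde, P. Indyk and L. Schmidt, Approximation algorithms for model-based compressive sensing, IEEE Trans. Inform. Theory 61 (2015).

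\bibitem{KKMR} J. Kelner, F. Koehler, R. Meka and D. Rohatgi, Feature adaptation for sparse linear regression, NeurIPS, 2023.

\bibitem{KPI} O. Korten, T. Pitassi and R. Impagliazzo, Stronger cell probe lower bounds via local PRGs, FOCS, 2025.

\bibitem{LMW} H. Lin, V. Mirrokni and D. Woodruff, The condition-number barrier in sparse least squares, arXiv:2608.02588.

\bibitem{SRS} A. Schild, S. Rao and N. Srivastava, Localization of electrical flows, SODA, 2018.

\bibitem{Siegel} A. Siegel, On universal classes of extremely random constant-time hash functions, SIAM J. Comput. 33 (2004).

\bibitem{Weinberg} S. Weinberg, Systematic solution of multiparticle scattering problems, Phys. Rev. 133 (1964).

\end{thebibliography}

\end{document}
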